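# The Price of Learning in Blocks: Tight Regret Exponents for Bilinear and Multilinear Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Random feature-based online multi-kernel learning (RF-OMKL) learns two blocks of parameters, kernel weights and feature coefficients, and its prediction is linear in each. Hong and Chae proposed running one no-regret learner per block, and showed that the two regrets add under an unproved condition. We show that this condition can fail, and we determine what joint learning costs in general. For any two parameter sets that mirror descent learns with regret $\mathcal O(\sqrt T)$, the joint regret is $\mathcal O(D^{1/4}\sqrt T)$, where $D$ is the smaller dimension. No algorithm can improve the exponent $1/4$. For $r$ blocks, all but one of dimension $D$, the optimal exponent is $\frac12-\frac1{2r}$. We also show that a block combines with every partner at polylogarithmic cost if and only if it is, in a precise sense, a small set of experts. A new norm bound for sums of random tensors follows as a by-product.

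**Index Terms**—Multiple kernel learning, online learning, biconvex optimization, minimax regret, tensor concentration.

## I. INTRODUCTION

Many systems that process streaming data learn a representation and a predictor at the same time. Multiple kernel learning is a basic example. With the random feature (RF) approximation [2], a dictionary of $n$ kernels gives feature maps $\mathbf z_1,\dots,\mathbf z_n$ and the model

$$f(\mathbf x)=\sum_{i=1}^n q_i\,\mathbf w_i^\top\mathbf z_i(\mathbf x).\tag{1}$$

Raker [3] trains each kernel separately and competes with the best single kernel; see also [4]. Hong and Chae [1] asked for a guarantee against the best pair $(\mathbf q,\mathbf w)$. Their algorithm, BestOMKL, updates $\mathbf w$ by online gradient descent (OGD) and $\mathbf q$ by exponentiated gradient. They bound its regret by the sum of the two individual regrets and a gradient mismatch term, which they expect, but do not prove, to be $\mathcal O(\sqrt T)$.

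Their approach rests on an appealing principle: if each block of a bilinear model is easy to learn, then so is the model. The principle holds up to logarithms when one block is a simplex, and when both blocks are Euclidean balls [5]. For general blocks, covering or vector contraction [7] costs a factor $\sqrt D$ in the dimension. Mirror descent is near-optimal for a single block [6], but we know of no tight theory for a product of blocks.

**Our contributions:** We determine the worst-case cost of combining blocks.

- BestOMKL can have linear regret, already with two Gaussian kernels (Proposition 1).
- Any $r$ separately learnable blocks, all but one of dimension $D$, can be learned jointly with regret $\mathcal O(D^{1/2-1/(2r)}\sqrt T)$ (Theorem 1).
- This exponent is optimal for every $r$. For $r=2$, the lower bound holds within model (1), with suitable constraint sets (Theorem 2).
- Only blocks that resemble a simplex avoid such a cost with every partner (Theorem 3).

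The closest earlier results concern random tensors. Bandeira *et al.* [8] and Aden-Ali [9] bound injective $\ell_p$ norms of independent sums, obtaining the exponent $\frac12-\frac1{2r}$ for $r$ Euclidean factors. Our upper bound borrows the idea of PAC-Bayesian Gaussian smoothing from [9], [12]. Its new ingredients are a smoothing distribution for arbitrary learnable sets and a way to leave one block unsmoothed. These also improve the Euclidean exponent (Corollary 1). Our lower bound uses exponentially many nearly orthogonal vectors, a device familiar from [21].

Section II formulates the problem, and Section III examines BestOMKL. Section IV presents the algorithm and the three theorems. Section V treats tensors, and Section VI concludes.

**Notations:** We write $[k]=\{1,\dots,k\}$. For vectors, $\|\cdot\|$ is the Euclidean norm and $B_2$ is its unit ball. A *body* is a compact, convex, origin-symmetric set with nonempty interior. For a body $K$, let $\|\mathbf g\|_{K^*}=\max_{\mathbf u\in K}\mathbf g^\top\mathbf u$. The letter $c$ denotes positive absolute constants, and $c_r$ denotes constants depending only on $r$.

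## II. PROBLEM STATEMENT

Fix $r\ge2$ and bodies $Q\subset\mathbb R^n$ and $W_1,\dots,W_{r-1}\subset\mathbb R^D$. The dimension $n$ is arbitrary. Write $W=W_1\times\dots\times W_{r-1}$ and $\mathbf w=(\mathbf w_1,\dots,\mathbf w_{r-1})$. For a form $Z(\mathbf q,\mathbf w)$ that is linear in each of its $r$ arguments, let $\|Z\|=\max_{Q\times W}|Z|$. We identify $Z(\cdot,\mathbf w)$ with a vector in $\mathbb R^n$.

At time $t$, the learner sees a form $Z_t$, predicts $\hat y_t\in\mathbb R$, and receives a label $y_t$. The prediction need not come from a single parameter value. Performance is measured by

$$\mathrm{regret}_T=\sum_{t=1}^T\mathcal L(\hat y_t,y_t)-\min_{\mathbf q\in Q,\ \mathbf w\in W}\sum_{t=1}^T\mathcal L\big(Z_t(\mathbf q,\mathbf w),y_t\big).\tag{2}$$

RF-OMKL is the case where $r=2$, $Z_t$ is given by (1), $W$ is a Euclidean ball and $Q$ is the $\ell_1$ ball. Signs of $q_i$ can be absorbed into the coefficients, so this gives the same functions as the simplex.

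**Definition 1.** For $C\ge1$, a body $K$ is *$C$-learnable* if, for every $\eta>0$, some deterministic measurable online rule chooses $\mathbf u_t\in K$ so that

$$\sum_t\mathbf g_t^\top(\mathbf u_t-\mathbf u)\le\frac{C^2}{2\eta}+\frac\eta2\sum_t\|\mathbf g_t\|_{K^*}^2\tag{3}$$

for all finite sequences $(\mathbf g_t)$ and all $\mathbf u\in K$.

This is the usual mirror descent guarantee, and it is invariant under scaling $K$. Euclidean balls have $C=1$. The $\ell_1$ ball in $\mathbb R^n$ and the nuclear-norm ball of $n\times n$ matrices have $C=\mathcal O(\sqrt{\log n})$ [5].

Our goal is the best bound on (2) that follows from the learnability of the individual blocks.

## III. LIMITATION OF THE TWO-STEP APPROACH

BestOMKL starts from $\mathbf w=\mathbf 0$ and uniform $\mathbf q$, and gives each learner its partial gradient at the current pair. The gradient for kernel $i$ is therefore multiplied by the changing weight $q_i$. An adversary can exploit this by driving the coefficients around a loop. Barakat *et al.* [11] use the same mechanism against reparameterized OGD, a setting studied in [10].

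**Proposition 1.** *Run BestOMKL on scalar inputs with two Gaussian kernels, any even number of random features, and both step sizes $\eta_0/\sqrt T$. Let $\mathcal L(\hat y,y)=(\hat y-y)^2/(4Y^2)$, where $Y$ is a sufficiently large constant depending on $\eta_0$. For almost every draw of the features and all large $T$, some data sequence with $|y_t|\le Y+1$ causes regret at least $T/(8Y^2)$ against a unit coefficient vector of the first kernel.*

*Proof:* See Appendix A. ∎

The iterates, losses and gradients in this example are bounded. Hence the mismatch term of [1], taken against this comparator, grows linearly.

For the simplex, a different algorithm repairs the failure: mirror descent on the products $q_i\mathbf w_i$ has regret $\mathcal O(\sqrt{T\log n})$ [5]. This leaves the general question: *can separately learnable blocks always be learned jointly, and at what price?*

## IV. MAIN RESULTS

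### A. The Proposed Algorithm

Suppose that $Q$ is $C_Q$-learnable and each $W_l$ is $C_W$-learnable. Put $a=D^{1/(2r)}$. We freeze $\mathbf w$ at a random value $\mathbf v$, learn $\mathbf q$ for that value, and aggregate over $\mathbf v$.

We need two facts. First, feed $\mathbf g_j=\gamma_j\mathbf x_j$ into (3), with independent standard Gaussians $\gamma_j$. Taking expectations and optimizing $\eta$ gives the first inequality below. The Gaussian Poincaré inequality then gives the second:

$$\mathbb E\Big\|\sum_j\gamma_j\mathbf x_j\Big\|_{K^*}\le C\Big(\sum_j\|\mathbf x_j\|_{K^*}^2\Big)^{1/2},\qquad \mathbb E\Big\|\sum_j\gamma_j\mathbf x_j\Big\|_{K^*}^2\le2C^2\sum_j\|\mathbf x_j\|_{K^*}^2.\tag{4}$$

Second, by the Kiefer–Wolfowitz theorem [13], every body $K\subset\mathbb R^D$ supports a finite probability distribution whose second moment matrix $M$ is invertible and satisfies $\mathbf u^\top M^{-1}\mathbf u\le D$ on $K$.

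**Step 1 (the prior):** For each block $l$, let $\mu_l$ be such a distribution on $W_l$, with second moment $\Sigma_l$. Let $\Lambda_l$ be the corresponding matrix for the polar body $\{\boldsymbol\phi:\|\boldsymbol\phi\|_{W_l^*}\le1\}$. Define

$$S_l=\big(C_Q^2a^{-2}\,\Sigma_l^{-1}+a^{2r-4}D\,\Lambda_l\big)^{-1}.\tag{5}$$

Choose a smallest set $N_l\subset W_l$ such that every $\mathbf u\in W_l$ has some $\mathbf u'\in N_l$ with

$$D\,(\mathbf u-\mathbf u')^\top\Lambda_l(\mathbf u-\mathbf u')\le C_Wa^2.\tag{6}$$

Under the prior $\pi_1$, the blocks of $\mathbf v$ are independent, and $\mathbf v_l$ is a uniform point of $N_l$ plus $\mathcal N(\mathbf 0,S_l)$ noise. The first term in (5) controls the gradients seen by the $\mathbf q$-learner. The second controls the noise in the comparator's predictions.

**Step 2 (aggregation):** Individual learners may make large predictions, which would make aggregation expensive. We therefore train them on a convex surrogate that penalizes large values. For a loss derivative $g_t\in[-1,1]$, let

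$$\ell_t(x)=g_tx+\eta_g^{-1}\ln\cosh(\eta_gx).\tag{7}$$

It satisfies $|\ell_t'|\le2$ and $\ell_t(x)\le g_tx+\eta_gx^2/2$.

> **Algorithm 1**
>
> **Input:** The prior $\pi_1$ and step sizes $\eta_l,\eta_g$.
>
> **Initialization:** For every $\mathbf v$, start a copy of the rule (3) for $Q$ with step size $\eta_l$. Denote its iterates by $\mathbf q_t^{\mathbf v}$.
>
> **Iteration:** For $t=1,\dots,T$:
> 1. Receive $Z_t$ and set $p_t(\mathbf v)=Z_t(\mathbf q_t^{\mathbf v},\mathbf v)$.
> 2. Predict $\hat y_t=\eta_g^{-1}\,\mathbb E_{\pi_t}\tanh(\eta_gp_t(\mathbf v))$.
> 3. Receive $y_t$ and take a subgradient $g_t$ of $\mathcal L(\cdot,y_t)$ at $\hat y_t$.
> 4. Give copy $\mathbf v$ the gradient $\ell_t'(p_t(\mathbf v))\,Z_t(\cdot,\mathbf v)$.
> 5. Set $\pi_{t+1}(d\mathbf v)\propto e^{-\eta_g\ell_t(p_t(\mathbf v))}\pi_t(d\mathbf v)$.

The algorithm is deterministic. It establishes the minimax rate, and we do not claim that it runs in polynomial time.

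### B. Regret Analysis

**Assumption 1.** The loss $\mathcal L(\cdot,y)$ is convex and 1-Lipschitz on $\mathbb R$.

**Assumption 2.** The body $Q$ is $C_Q$-learnable and each $W_l$ is $C_W$-learnable.

**Assumption 3.** The forms satisfy $\sum_t\|Z_t\|^2\le T$.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 with $\eta_g=(C_Q^2+C_W)^{1/2}a^{r-1}/\sqrt T$ and $\eta_l=C_Q/(a^{r-1}\sqrt T)$ satisfies*

$$\mathrm{regret}_T\le c_r\big(C_Q+\sqrt{C_W}\big)\,D^{\frac12-\frac1{2r}}\sqrt T.$$

There is no dependence on $n$. For two blocks we may exchange their roles, so the price is the fourth root of the smaller dimension.

*Proof:* We use two lemmas. Fix $\mathbf q\in Q$ and $\mathbf w\in W$, and let $\rho=\bigotimes_l\mathcal N(\mathbf w_l,S_l)$.

**Lemma 1.** *The regret against $(\mathbf q,\mathbf w)$ is at most*

$$\frac{\mathrm{KL}(\rho\|\pi_1)}{\eta_g}+\frac{\eta_g}2\sum_t\mathbb E_\rho Z_t(\mathbf q,\mathbf v)^2+\frac{C_Q^2}{2\eta_l}+2\eta_l\sum_t\mathbb E_\rho\|Z_t(\cdot,\mathbf v)\|_{Q^*}^2.$$

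*Proof:* See Appendix B. ∎

**Lemma 2.** *For every multilinear form $Z$:*

1. $\mathrm{KL}(\rho\|\pi_1)\le c\,r\,(C_Q^2+C_W)\,a^{2r-2}$;
2. $\mathbb E_\rho Z(\mathbf q,\mathbf v)^2\le2^{r-1}\|Z\|^2$;
3. $\mathbb E_\rho\|Z(\cdot,\mathbf v)\|_{Q^*}^2\le(6a^2)^{r-1}\|Z\|^2$.

*Proof:* See Appendix C. ∎

Substitute Lemma 2 and the step sizes into Lemma 1. Each of the four terms is at most $c_r(C_Q^2+C_W)^{1/2}a^{r-1}\sqrt T$, and $a^{r-1}=D^{1/2-1/(2r)}$. ∎

### C. Optimality of the Exponent

**Theorem 2.** *Let $r\ge2$ and $p\ge2$, let $D$ exceed an absolute constant, and let $T\ge D$. In each case below there are bodies such that, for the absolute loss, every randomized algorithm has expected regret at least*

$$c\,D^{\frac12-\frac1{2r}-\frac rp}\sqrt T$$

*on some sequence with $\|Z_t\|\le1$.*

*(a) Every $W_l$ is the Euclidean ball, $Q$ is $5\sqrt p$-learnable, and $n\le D^r$.*

*(b) We have $r=2$ and $n=D$, both bodies are $5\sqrt p$-learnable, and the forms are those of model (1) with one cosine feature per kernel.*

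Taking $p=r\ln D$ shows that Theorem 1 is tight within a factor $c_r\sqrt{\ln D}$. Taking $p=r/\varepsilon$ keeps all learnability constants independent of $D$ and loses only $\varepsilon$ in the exponent.

*Proof:* The first lemma is standard. The second constructs learnable bodies that contain exponentially many long vectors.

**Lemma 3.** *Let $Z^1,\dots,Z^k$ have norm at most 1. Suppose that for each $\mathbf b\in\{\pm1\}^k$, some parameter satisfies $b_iZ^i(\mathbf q,\mathbf w)\ge\delta$ for all $i$. For $T\ge k$ and the absolute loss, every algorithm has expected regret at least $\delta\sqrt{kT}/2$ on some sequence.*

*Proof:* Present each form at least $\lfloor T/k\rfloor$ times, with independent uniform labels in $\{\pm1\}$. The learner loses at least 1 per round in expectation, while a parameter loses $1-y_tZ_t(\mathbf q,\mathbf w)$. Let $b_i$ be the sign of the label sum for $Z^i$. By Khintchine's inequality, the expected regret is at least $\delta k\sqrt{\lfloor T/k\rfloor/2}\ge\delta\sqrt{kT}/2$. ∎

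**Lemma 4.** *Let $\mathbf u_{\mathbf b}\in\mathbb R^n$, $\mathbf b\in\{\pm1\}^k$, be independent random vectors with $\|\mathbf u_{\mathbf b}\|\le R$, where $4(1+4R)\le2^k$. Suppose that*

$$\mathbb P\big(|\mathbf u_{\mathbf b}^\top\mathbf v|>\tfrac12\big)\le4^{-k}\quad\text{for all }\mathbf b\text{ and all unit }\mathbf v.\tag{8}$$

*Let $K_0=\mathrm{conv}(B_2\cup\{\pm\mathbf u_{\mathbf b}\})$ and $p\ge2$. With probability at least $3/4$, there is a $5\sqrt p$-learnable body $K$ with $K_0\subseteq K\subseteq(2n)^{1/p}K_0$.*

*Proof:* See Appendix D. ∎

*Case (a).* Let $k=\lfloor D^{1-1/r}/8\rfloor$ and $n=kD^{r-1}$. Draw independent uniform vectors $\mathbf c_{\mathbf b,l}\in\{\pm D^{-1/2}\}^D$, and set

$$\mathbf u_{\mathbf b}=\mathbf b\otimes\mathbf c_{\mathbf b,1}\otimes\dots\otimes\mathbf c_{\mathbf b,r-1}.$$

These vectors have norm $R=\sqrt k$. For a unit $\mathbf v$, the variable $X=\mathbf u_{\mathbf b}^\top\mathbf v$ is a polynomial of degree $r-1$ in independent signs, with $\mathbb EX^2\le k/D^{r-1}$. Hypercontractivity [15, Theorem 9.21] gives

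$$(\mathbb E|X|^k)^{1/k}\le(k-1)^{(r-1)/2}(\mathbb EX^2)^{1/2}\le(k^r/D^{r-1})^{1/2}\le\tfrac18.$$

Markov's inequality yields (8). Let $Q$ be a body given by Lemma 4, put $\beta=(2n)^{1/p}\le D^{r/p}$, and define

$$Z^i(\mathbf q,\mathbf w)=\beta^{-1}\,\mathbf q^\top(\mathbf e_i\otimes\mathbf w_1\otimes\dots\otimes\mathbf w_{r-1}),\qquad i\in[k].$$

For $\mathbf w\in W$, we have $|Z^i|\le1/\beta$ both when $\mathbf q\in B_2$ and when $\mathbf q=\pm\mathbf u_{\mathbf b}$. Since $Q\subseteq\beta K_0$, it follows that $\|Z^i\|\le1$. At $\mathbf q=\mathbf u_{\mathbf b}$ and $\mathbf w_l=\mathbf c_{\mathbf b,l}$, the form equals $b_i/\beta$. Lemma 3 now gives the bound.

*Case (b).* Let $k$ be the largest odd integer at most $\sqrt D/8$, and let $\alpha=1/(4\sqrt k)$. For large $D$, the number $R=\alpha\sqrt D$ lies in $[2\sqrt k,\frac94\sqrt k]$. Draw independent uniform vectors $\mathbf z_j\in\{\pm1\}^k$ for $j\in[D]$, and $\mathbf c_{\mathbf b}\in\{\pm1\}^D$ for each $\mathbf b$. Set

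$$\mathbf w_{\mathbf b}=\alpha\mathbf c_{\mathbf b},\qquad q_{\mathbf b,j}=\alpha\,c_{\mathbf b,j}\,\mathrm{sgn}(\mathbf z_j^\top\mathbf b),\qquad Z^i(\mathbf q,\mathbf w)=\sum_{j=1}^Dq_jw_jz_{j,i}.$$

This is model (1), because $z_{j,i}$ is a cosine feature at the input $\pi\mathbf e_i$ with a frequency uniform on $\{0,1\}^k$.

Given the $\mathbf z_j$, each of the families $(\mathbf q_{\mathbf b})$ and $(\mathbf w_{\mathbf b})$ consists of independent uniform sign vectors scaled by $\alpha$. Hoeffding's inequality bounds the probability in (8) by $2e^{-2k}\le4^{-k}$. Thus Lemma 4 applies to each family.

The ratio $Z^i(\mathbf q_{\mathbf b},\mathbf w_{\mathbf b'})/R^2$ is an average of $D$ independent signs. Its mean is zero if $\mathbf b\ne\mathbf b'$. If $\mathbf b=\mathbf b'$, its mean is $b_i\theta$, where

$$\theta=\mathbb E|\mathbf z_1^\top\mathbf b|/k\in[(2k)^{-1/2},k^{-1/2}].$$

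All these averages are within $1/(2\sqrt k)$ of their means, except with probability $2k4^ke^{-D/(8k)}<1/4$.

Fix an outcome on which this holds and Lemma 4 supplies both bodies $Q$ and $W$. Then

$$|Z^i(\mathbf q_{\mathbf b},\mathbf w_{\mathbf b'})|\le4R,\qquad b_iZ^i(\mathbf q_{\mathbf b},\mathbf w_{\mathbf b})\ge0.4R.$$

If one argument lies in $B_2$ and the other has norm at most $R$, then $|Z^i|\le R$. Hence $\|Z^i\|\le4R(2D)^{2/p}$. Shrink $W$ by this factor and apply Lemma 3 with $\delta=0.1(2D)^{-2/p}$. ∎

### D. Which Blocks Combine Cheaply?

We now explain why the simplex escapes Theorem 2. Let $r=2$ and fix a body $W\subset\mathbb R^D$ with $D\ge2$.

Define its *expert index* $\chi(W)$ as the infimum of those $\lambda\ge1$ for which some set $V\subset W$ of at most $e^{\lambda^2}$ points satisfies $W\subseteq\lambda\,\mathrm{conv}(\pm V)$. The $\ell_1$ ball has $\chi\le1+\sqrt{\ln D}$. A $\frac12$-net shows that every body has $\chi\le2\sqrt D$.

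A *partner* of $W$ is a body $Q$ together with a family $\mathcal Z$ of forms of norm at most 1, from which the data are taken. It has *rate $C$* if, for each $T$, some online rule in $Q$ has linear regret at most $C\sqrt T$ on all sequences of gradients $gZ(\cdot,\mathbf w)$ with $|g|\le1$, $Z\in\mathcal Z$ and $\mathbf w\in W$. Unlike Definition 1, this concerns only the gradients that can arise in the model.

**Theorem 3.** *Write $\chi=\chi(W)$.*

*(a) Under Assumption 1, every partner of rate $C$ admits joint regret at most $2\chi(C+3\chi)\sqrt T$.*

*(b) If $\chi/\sqrt{\ln D}$ exceeds an absolute constant, then some partner of rate $\mathcal O(\sqrt{\log D})$ forces joint regret at least $\chi\sqrt T/8$ for the absolute loss and all $T\ge\chi^2$.*

*Proof:* See Appendix E. ∎

Thus $W$ combines with every partner at a cost polylogarithmic in $D$ exactly when $\chi(W)$ is polylogarithmic. In that case, the expert-based algorithm in the proof of (a) already suffices.

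## V. APPLICATION TO TENSORS

For an order-$m$ tensor $Z$ on $\mathbb R^D$, let $\|Z\|$ be its injective norm, the maximum of $|Z|$ over $m$ unit vectors.

**Corollary 1.** *Let $m\ge3$ and $D\ge2$. For tensors $Z_1,\dots,Z_T$ of order $m$ and independent uniform signs $\epsilon_t$,*

$$\mathbb E\Big\|\sum_t\epsilon_tZ_t\Big\|\le c_m\sqrt{\ln D}\;D^{\frac12-\frac1{2m-2}}\Big(\sum_t\|Z_t\|^2\Big)^{1/2}.$$

*Proof:* Normalize so that $\sum_t\|Z_t\|^2=T$. Merge two modes into one block $Q$, the nuclear-norm ball. This preserves $\|Z\|$ and leaves $r=m-1$ blocks, with $C_Q=\mathcal O(\sqrt{\log D})$ and $C_W=1$. Apply Theorem 1 with $\mathcal L(\hat y,y)=-y\hat y$ and $y_t=\epsilon_t$. The learner's expected loss is zero, so its expected regret equals the left-hand side. ∎

The best earlier exponent known to us is $\frac12-\frac1{2m}$ [8], [9]. At order three, Corollary 1 lowers it from $1/3$ to $1/4$. It does not reach the polylogarithmic bound conjectured in [8].

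## VI. CONCLUSIONS

Separate learnability of $r$ blocks implies joint learnability at a price of $D^{1/2-1/(2r)}$, and this exponent is optimal. The additive guarantee sought for RF-OMKL fails for BestOMKL. Up to polylogarithmic factors, it is available with every partner only for blocks of small expert index. Two questions remain: whether the gap of $\sqrt{\log D}$ between Theorems 1 and 2 can be closed, and for which bodies the rate of Theorem 1 is attainable in polynomial time.

## APPENDIX A: PROOF OF PROPOSITION 1

Almost surely, the random frequencies are rationally independent. By Kronecker's theorem, an input can then set all their phases arbitrarily close to prescribed values. In particular, $\mathbf z_1(x)$ can approximate any unit vector $\boldsymbol\xi$ of a fixed plane, while $\mathbf z_2(x)$ approximates $\xi'\in\{\pm1\}$ times a fixed unit vector. For fixed $T$ and labels, the regret against a fixed comparator is continuous in the features. It therefore suffices to obtain regret $T/(4Y^2)$ with these ideal features.

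Let $\mathbf w_t\in\mathbb R^2$ and $w_t'\in\mathbb R$ be the coefficients of the two kernels. Let $q_t$ be the first kernel's weight and $\theta_t=\ln(q_t/(1-q_t))$. Choose $y_t=\hat y_t+Y$, and put $h=\eta_0/(2Y\sqrt T)$. The updates become

$$\mathbf w_{t+1}=\mathbf w_t+hq_t\boldsymbol\xi_t,\qquad w'_{t+1}=w'_t+h(1-q_t)\xi'_t,\qquad\theta_{t+1}=\theta_t+h(\mathbf w_t^\top\boldsymbol\xi_t-w'_t\xi'_t).$$

Choose $\xi_t'$ to keep $|w_t'|\le h$. Choose $\boldsymbol\xi_t$ so that $\mathbf w_t$ moves counterclockwise along the circle $\frac12(1+\cos\varphi,\sin\varphi)$, starting at the origin. Then $\|\mathbf w_t\|\le1$ and $|\hat y_t|\le1$.

In each round, both $\frac12\|\mathbf w_t\|^2$ and $\ln(1+e^{\theta_t})=-\ln(1-q_t)$ increase by $hq_t\mathbf w_t^\top\boldsymbol\xi_t+\mathcal O(h^2)$. With $\varepsilon=Th^2=\eta_0^2/(4Y^2)$, summation gives

$$q_t=\psi(\mathbf w_t)+\mathcal O(\varepsilon),\qquad\psi(\mathbf w)=1-\tfrac12e^{-\|\mathbf w\|^2/2},\qquad\sum_t\hat y_t=\mathcal O(1/h+hT)=o(T).$$

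For large $Y$, we have $q_t\ge1/3$, so the path completes at least $Th/(3\pi)-1$ laps.

Take the comparator $\mathbf u=(0,-1)$, with predictions $f_t=\mathbf u^\top\boldsymbol\xi_t$. Since $\boldsymbol\xi_t=(\mathbf w_{t+1}-\mathbf w_t)/(hq_t)$,

$$\sum_tf_t=\frac1h\int_{\rm path}\frac{\mathbf u^\top d\mathbf w}{\psi(\mathbf w)}+\mathcal O\big((h+\varepsilon)T\big).$$

One lap contributes $I=-\frac12\int_0^{2\pi}(\cos\varphi/\psi)\,d\varphi$ to the integral. This is positive because, on the circle, $\psi$ is strictly increasing in $\cos\varphi$. Hence $\sum_t(f_t-\hat y_t)\ge IT/10$ for large $Y$ and $T$. Finally,

$$4Y^2\,\mathrm{regret}=2Y\sum_t(f_t-\hat y_t)-\sum_t(f_t-\hat y_t)^2\ge(YI/5-4)T,$$

which is at least $T$ for large $Y$. ∎

## APPENDIX B: PROOF OF LEMMA 1

For $|g|\le1$, convexity in $g$ gives $e^{-gx}\le\cosh x-g\sinh x$. Therefore

$$\mathbb E_{\pi_t}e^{-\eta_g\ell_t(p_t(\mathbf v))}\le1-g_t\,\mathbb E_{\pi_t}\tanh(\eta_gp_t(\mathbf v))\le e^{-\eta_gg_t\hat y_t}.$$

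The product of the left-hand sides over $t$ is $\mathbb E_{\pi_1}\exp(-\eta_g\sum_t\ell_t(p_t(\mathbf v)))$. Changing measure to $\rho$ and applying Jensen's inequality yields

$$\sum_tg_t\hat y_t\le\mathbb E_\rho\sum_t\ell_t(p_t(\mathbf v))+\frac{\mathrm{KL}(\rho\|\pi_1)}{\eta_g}.\tag{9}$$

Each $\ell_t$ is convex and 2-Lipschitz. By (3), every copy $\mathbf v$ satisfies

$$\sum_t\ell_t(p_t(\mathbf v))\le\sum_t\ell_t(Z_t(\mathbf q,\mathbf v))+\frac{C_Q^2}{2\eta_l}+2\eta_l\sum_t\|Z_t(\cdot,\mathbf v)\|_{Q^*}^2.\tag{10}$$

Under $\rho$, the blocks are independent with means $\mathbf w_l$. Multilinearity gives

$$\mathbb E_\rho\ell_t(Z_t(\mathbf q,\mathbf v))\le g_tZ_t(\mathbf q,\mathbf w)+\frac{\eta_g}2\mathbb E_\rho Z_t(\mathbf q,\mathbf v)^2.\tag{11}$$

By convexity of $\mathcal L$, the regret is at most $\sum_tg_t(\hat y_t-Z_t(\mathbf q,\mathbf w))$. Combining (9)–(11) proves the lemma. ∎

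## APPENDIX C: PROOF OF LEMMA 2

Equation (5) and the choice of $\Lambda_l$ give

$$S_l\preceq(a/C_Q)^2\,\Sigma_l,\qquad\boldsymbol\phi^\top S_l\boldsymbol\phi\le a^{4-2r}\|\boldsymbol\phi\|_{W_l^*}^2\quad\text{for all }\boldsymbol\phi.\tag{12}$$

Under $\rho$, write $\mathbf v_l=\mathbf w_l+\boldsymbol\xi_l$.

*Part 1.* Let $\mathbf G\sim\mathcal N(\mathbf 0,D\Lambda_l)$. The matrix $\Lambda_l$ is the second moment of a finite distribution on the polar body, so (4) gives $\mathbb E\|\mathbf G\|_{W_l^*}\le C_W\sqrt D$.

Sudakov's inequality [14] states that, in the metric $(\mathbb E(\mathbf G^\top(\mathbf u-\mathbf u'))^2)^{1/2}$, the set $W_l$ has an $\varepsilon$-net of log-cardinality at most $c(\mathbb E\|\mathbf G\|_{W_l^*})^2/\varepsilon^2$. With $\varepsilon^2=C_Wa^2$ and $D=a^{2r}$, we obtain $\ln|N_l|\le c\,C_Wa^{2r-2}$.

Choose $\mathbf u'\in N_l$ for $\mathbf w_l$ as in (6), and let $\boldsymbol\delta=\mathbf w_l-\mathbf u'$. Then $\boldsymbol\delta^\top\Sigma_l^{-1}\boldsymbol\delta\le4D$. The divergence for block $l$ is at most

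$$\ln|N_l|+\tfrac12\boldsymbol\delta^\top S_l^{-1}\boldsymbol\delta\le\big(c\,C_W+2C_Q^2+\tfrac12C_W\big)a^{2r-2}.$$

Summing over $l$ proves part 1.

*Part 2.* Expand $Z(\mathbf q,\mathbf v)$ according to the set $J\subseteq[r-1]$ of blocks that use $\boldsymbol\xi_l$ in place of $\mathbf w_l$. These $2^{r-1}$ terms are orthogonal in $L^2(\rho)$. The term with $J=\emptyset$ has square at most $\|Z\|^2$.

For $J\ne\emptyset$, the first inequality in (12) lets us replace a factor $\boldsymbol\xi_l$ by $a\mathbf u_l$, with an independent $\mathbf u_l\sim\mu_l$, without decreasing the second moment. Do this for all but one $l\in J$. The remaining Gaussian is paired with a functional of dual norm at most $a^{|J|-1}\|Z\|$. By the second inequality in (12), the second moment is at most

$$a^{2(|J|-1)+4-2r}\|Z\|^2\le\|Z\|^2.$$

*Part 3.* Let $A:\mathbb R^D\to\mathbb R^n$ be linear. Enlarging the covariance of a centered Gaussian cannot decrease the expectation of a convex function. Hence (12) and (4) give

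$$\mathbb E\|A\mathbf v_l\|_{Q^*}^2\le2\|A\mathbf w_l\|_{Q^*}^2+4a^2\,\mathbb E_{\mu_l}\|A\mathbf u\|_{Q^*}^2\le6a^2\,\mathbb E_{\nu_l}\|A\mathbf u\|_{Q^*}^2.$$

Here $\nu_l$ mixes the point mass at $\mathbf w_l$ with $\mu_l$ in the proportion $2:4a^2$. It is supported on $W_l$ and does not depend on $A$. By Fubini's theorem, we may apply this inequality to the blocks one at a time. After $r-1$ applications, every argument lies in its body, where $\|Z(\cdot,\mathbf u)\|_{Q^*}\le\|Z\|$. ∎

## APPENDIX D: PROOF OF LEMMA 4

*Few vectors correlate with any direction.* Take a $1/(2R)$-net of the unit sphere with at most $(1+4R)^n$ points. At a fixed net point, the probability that at least $n$ indices satisfy $|\mathbf u_{\mathbf b}^\top\mathbf v|>\frac12$ is at most $(2^k)^n4^{-kn}=2^{-kn}$. By a union bound, with probability at least $3/4$ this happens at no net point.

Fix such an outcome, and list all the vectors $\pm\mathbf u_{\mathbf b}$ as $(\mathbf u_j)$. For every $\mathbf v$, at most $n$ of the numbers

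$$f_j(\mathbf v)=\max\{0,\ \mathbf u_j^\top\mathbf v-\|\mathbf v\|\}$$

are nonzero.

*The body.* Put $\beta=(2n)^{1/p}$, and define $K$ by

$$\|\mathbf v\|_{K^*}=\max\Big\{\beta\|\mathbf v\|,\ \max_{|J|\le2n}\big\|(\mathbf u_j^\top\mathbf v)_{j\in J}\big\|_p\Big\}.$$

This norm lies between $\|\mathbf v\|_{K_0^*}$ and $\beta\|\mathbf v\|_{K_0^*}$, so $K_0\subseteq K\subseteq\beta K_0$.

Let $F(\mathbf v)=\|(f_j(\mathbf v))_j\|_p$ and $\Phi(\mathbf v)=\beta^2\|\mathbf v\|^2+F(\mathbf v)^2$. Each vector occurs with two signs, so $\|\mathbf v\|_{K^*}\le\beta\|\mathbf v\|+2^{1/p}F(\mathbf v)$. In particular, $\|\mathbf v\|_{K^*}^2\le3\Phi(\mathbf v)$.

*Smoothness.* Fix $\mathbf v$ and $\mathbf g$, and let $\mathbf a\in B_2$ be a subgradient of $\|\cdot\|$ at $\mathbf v$. Let $J$ contain the indices for which $f_j(\mathbf v+\mathbf g)$ or $f_j(\mathbf v-\mathbf g)$ is nonzero. Then $|J|\le2n$. Since $\|\mathbf v\pm\mathbf g\|\ge\|\mathbf v\|\pm\mathbf a^\top\mathbf g$,

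$$f_j(\mathbf v\pm\mathbf g)\le\big|f_j(\mathbf v)\pm(\mathbf u_j-\mathbf a)^\top\mathbf g\big|.$$

Also, $\|((\mathbf u_j-\mathbf a)^\top\mathbf g)_{j\in J}\|_p\le2\|\mathbf g\|_{K^*}$. For $p\ge2$, the $\ell_p$ norm satisfies [16]

$$\tfrac12\big(\|\mathbf x+\mathbf y\|_p^2+\|\mathbf x-\mathbf y\|_p^2\big)\le\|\mathbf x\|_p^2+(p-1)\|\mathbf y\|_p^2.$$

Apply this on the coordinates $J$ and add the parallelogram identity to get

$$\tfrac12\big(\Phi(\mathbf v+\mathbf g)+\Phi(\mathbf v-\mathbf g)\big)\le\Phi(\mathbf v)+4p\|\mathbf g\|_{K^*}^2.$$

Call a finite sequence $(\mathbf d_t)$ *dyadic* if $\mathbf d_t=\epsilon_t\mathbf g_t(\epsilon_1,\dots,\epsilon_{t-1})$ for independent uniform signs $\epsilon_t$. Iterating the last inequality gives, for every dyadic sequence,

$$\mathbb E\Big\|\sum_t\mathbf d_t\Big\|_{K^*}^2\le12p\sum_t\mathbb E\|\mathbf d_t\|_{K^*}^2.\tag{13}$$

*The learner.* Following Pisier's construction [17], define

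$$\Psi(\mathbf v)=\sup_{(\mathbf d_t)\text{ dyadic}}\mathbb E\Big[\Big\|\mathbf v+\sum_t\mathbf d_t\Big\|_{K^*}-\frac\eta4\sum_t\|\mathbf d_t\|_{K^*}^2\Big].$$

By (13), $\Psi(\mathbf 0)\le\sup_{x\ge0}(\sqrt{12px}-\eta x/4)=12p/\eta$. The function $\Psi$ is convex, dominates $\|\cdot\|_{K^*}$, and is 1-Lipschitz in that norm. Its subgradients therefore lie in $K$.

Prepending a step $\pm\mathbf g$ to two dyadic sequences shows that

$$\Psi(\mathbf v+\mathbf g)+\Psi(\mathbf v-\mathbf g)\le2\Psi(\mathbf v)+\frac\eta2\|\mathbf g\|_{K^*}^2.$$

Together with convexity, this implies that $\Psi$ is differentiable and

$$\Psi(\mathbf v-\mathbf g)\le\Psi(\mathbf v)-\nabla\Psi(\mathbf v)^\top\mathbf g+\frac\eta2\|\mathbf g\|_{K^*}^2.$$

At time $t$, play $\nabla\Psi(-\sum_{\tau<t}\mathbf g_\tau)$. Summing the last inequality over $t$ proves (3) with $C^2=24p\le25p$. ∎

## APPENDIX E: PROOF OF THEOREM 3

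*Part (a).* Take $\lambda=2\chi$ and a set $V$ as in the definition of $\chi$. For each $\mathbf v\in V$, run the partner's rule on the gradients $g_tZ_t(\cdot,\mathbf v)$, where $g_t$ is a loss subgradient at our final prediction. Combine the copies' predictions by Hedge on the linearized losses, and multiply the result by $\lambda$. Hedge has regret at most $\sqrt{2T\ln|V|}\le\lambda\sqrt{2T}$. Since $Q$ is symmetric and $W\subseteq\lambda\,\mathrm{conv}(\pm V)$,

$$\lambda\min_{\mathbf q\in Q,\,\mathbf v\in V}\sum_tg_tZ_t(\mathbf q,\mathbf v)\le\min_{\mathbf q\in Q,\,\mathbf w\in W}\sum_tg_tZ_t(\mathbf q,\mathbf w).$$

The joint regret is therefore at most $\lambda(C+\sqrt2\lambda)\sqrt T$.

*Part (b).* Put $\lambda=\chi/2$ and $k=\lfloor\lambda^2/2\rfloor$. Let $V$ be a $1/\lambda$-net of $W$ in its own norm, with $|V|\le(3\lambda)^D$. For $\|\boldsymbol\phi\|_{W^*}=1$, define

$$H_{\boldsymbol\phi}=\{\mathbf v\in V:|\boldsymbol\phi^\top\mathbf v|\ge1/\lambda\}.$$

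These sets are unions of two halfspaces, so they have VC dimension $\mathcal O(D)$.

We claim that every distribution on $V$ gives some $H_{\boldsymbol\phi}$ mass at most $2^{-k}$. Suppose not. The $\varepsilon$-net theorem [18] says that, in VC dimension $d$, some $\mathcal O(\frac d\varepsilon\log\frac1\varepsilon)$ points meet every set of mass greater than $\varepsilon$. Thus a set $V'$ of $\mathcal O(Dk2^k)\le e^{\lambda^2}$ points meets every $H_{\boldsymbol\phi}$. By duality, $W\subseteq\lambda\,\mathrm{conv}(\pm V')$, which contradicts $\lambda<\chi$.

Now choose functionals $\boldsymbol\phi_{\mathbf b}$, $\mathbf b\in\{\pm1\}^k$, one at a time by Clarkson's reweighting method [19]. Start with unit weights on $V$. At each step, use the claim to choose a set $H_{\boldsymbol\phi}$ carrying at most a $2^{-k}$ fraction of the weight, and double the weights in it. The final total weight is at most $|V|(1+2^{-k})^{2^k}\le e|V|$. Hence each point lies in at most $M=\log_2(e|V|)$ chosen sets. Passing from the net to $W$, every $\mathbf w\in W$ satisfies

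$$|\boldsymbol\phi_{\mathbf b}^\top\mathbf w|\le2/\lambda\quad\text{for all but at most }M\text{ indices }\mathbf b.\tag{14}$$

Let $Q$ be the $\ell_1$ ball in $\mathbb R^{2^k}$, and let $\mathcal Z$ consist of the forms

$$Z^i(\mathbf q,\mathbf w)=\sum_{\mathbf b}q_{\mathbf b}\,b_i\,\boldsymbol\phi_{\mathbf b}^\top\mathbf w,\qquad i\in[k].$$

They have norm 1. Taking $\mathbf q=\mathbf e_{\mathbf b}$ and $\mathbf w\in W$ with $\boldsymbol\phi_{\mathbf b}^\top\mathbf w=1$ gives $Z^i=b_i$. By Lemma 3, the joint regret is at least $\sqrt{kT}/2\ge\chi\sqrt T/8$.

It remains to bound the partner's rate. We treat sparse gradients with an $\ell_p$ regularizer, as in [20]. Put $p_1=\max\{2,\ln M\}$ and $p_2=k$, with conjugate exponents $p_1'$ and $p_2'$. By (14), every gradient splits as $\mathbf g^{(1)}+\mathbf g^{(2)}$, where $\|\mathbf g^{(1)}\|_{p_1}\le e$ and $\|\mathbf g^{(2)}\|_{p_2}\le4/\lambda$.

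Run mirror descent on $Q$ with the regularizer $\sum_{j=1}^2\frac{p_j-1}{2\eta_j}\|\mathbf q\|_{p_j'}^2$. Its $j$th summand is $1/\eta_j$-strongly convex in $\|\cdot\|_{p_j'}$ [5]. In the standard analysis, pair $\mathbf g^{(j)}$ with the Bregman divergence of that summand. The regret is then at most

$$\sum_{j=1}^2\Big(\frac{p_j}{2\eta_j}+\frac{\eta_j}2\sum_t\|\mathbf g_t^{(j)}\|_{p_j}^2\Big).$$

Optimizing $\eta_1$ and $\eta_2$ gives the rate $e\sqrt{p_1}+4\sqrt k/\lambda$. This is $\mathcal O(\sqrt{\log D})$ because $\lambda\le\sqrt D$. ∎
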